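# Kirchberger-Type Theorems for Ensembles of Linear Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many sequences of points are needed to show that a task is beyond every weighted majority vote of linear decision rules. For two disjoint closed subsets of the plane, we give an explicit criterion for the existence of a separating committee. It implies that inseparability is always witnessed by at most eight monotone sequences going to infinity in at most four directions, and both numbers are sharp. In dimension three and higher, even countably many directions may not be enough. For uniform approximation there is a finite answer in every dimension: a function on $R^n$ is a uniform limit of weighted vote totals iff it passes a test on four sequences. This determines the uniform closure, on all of $R^n$, of networks with one hidden layer and a continuous sigmoidal activation.

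**Keywords:** committee decision rule, separation of unbounded sets, Kirchberger's theorem, uniform approximation.

## INTRODUCTION

An *ensemble* of linear decision rules is a finite family $K=\{(l_i,w_i)\}$ of affine functions $l_i$ on $R^n$, constants included, with weights $w_i>0$. Its *score* and *tie weight* are

$$F(x)=\sum_i w_i\operatorname{sgn}l_i(x),\qquad T(x)=\sum_{i:\,l_i(x)=0}w_i. \tag{1.1}$$

The majority rule classifies $x$ by the sign of $F(x)$. Scores form a linear space, since $-\operatorname{sgn}l=\operatorname{sgn}(-l)$.

**Definition 1.1** [1, 2]. An ensemble is *correct* over $A,B\subset R^n$ if $F>0$ on $A$ and $F<0$ on $B$. It is a *committee separating* $A$ and $B$ if

$$F-T>0\ \text{ on }A,\qquad F+T<0\ \text{ on }B. \tag{1.2}$$

Sets that admit such a committee are called *separable*.

Thus a member abstains on its own hyperplane in the first case and is counted as wrong there in the second. Only finitely many sign patterns occur, so the weights can always be made integers. Mazurov [1] showed that disjoint finite sets are separable. Kobylkin and Khachai posed the separation problem for infinite sets and proved the following.

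**Theorem 1.1** [2]. *Disjoint closed subsets of $R^n$ are separable if one of them is a convex body, or is bounded and has finitely many limit points.*

They also noted that the even and the odd positive integers are inseparable. This suggests counting limit points at infinity. A *limit direction* of a set is a limit of $x_k/|x_k|$, where the $x_k$ belong to the set and $|x_k|\to\infty$. On the line, Krivonogov's theorem [3] says that disjoint closed sets are inseparable exactly when they share a limit direction.

By Kirchberger's theorem [4], if no hyperplane strictly separates two finite sets in $R^n$, then at most $n+2$ of their points already show this. For committees and disjoint sets, no finite collection of points is a witness, but finitely many sequences might be.

**Problem.** Is the failure of all ensembles always witnessed by a bounded number of sequences? If so, how many are needed?

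For committees separating disjoint closed sets in the plane, the answer is eight monotone sequences with four directions (Theorem 3.2). It comes from a complete solution of the problem of [2] for such sets (Theorem 3.1). For $n\ge3$ there is no such bound (Theorem 3.3). For uniform approximation by scores, four sequences suffice in every dimension (Theorem 5.2). The same method gives a criterion for the existence of a correct ensemble over two arbitrary subsets of $R^n$ (Theorem 5.1).

Two other works are close to this one. Brightwell, Kenyon, and Paugam-Moisy [5] studied XOR-type obstructions, including obstructions at infinity, for partitions of the plane into two polyhedral classes. Our sets need not be polyhedral or fill the plane. Van Nuland [6] proved that one hidden layer uniformly approximates all continuous functions vanishing at infinity. For sigmoidal activations he found the uniform closure of networks with two or more hidden layers. He showed that the closure for one hidden layer is smaller when $n\ge2$, but did not determine it. Corollary 5.1 does so.

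## REDUCTION TO INFINITY

Let $S$ be the unit sphere of $R^{n+1}$. We identify $x\in R^n$ with $(x,1)/|(x,1)|\in S$, and affine functions on $R^n$ with linear forms on $R^{n+1}$. This preserves signs. Limit directions become points of the equator.

We use Funk's theorem on the hemispherical transform (see [7]). *On the unit sphere of a Euclidean space, every odd polynomial $h$ has the form*

$$h(z)=\int\operatorname{sgn}(z,v)\,k(v)\,dv, \tag{2.1}$$

*where $k$ is an odd polynomial, $(z,v)$ is the scalar product, and $dv$ is the uniform measure.* For the two-point sphere this is trivial.

**Lemma 2.1.** *For every continuous odd function $h$ on $S$ and every $\varepsilon>0$, some ensemble satisfies $|F-h|+T<\varepsilon$ on $S$.*

**Proof.** We may assume that $h$ is a nonzero odd polynomial. Since $k$ in (2.1) is odd, $h(z)=C\,\mathrm E\operatorname{sgn}(z,v)$, where $C>0$ and $v$ has density proportional to $\max(k,0)$. Draw $N$ independent vectors $v_i$ and give each form $(\cdot,v_i)$ the weight $C/N$. Hemispheres have finite VC dimension, so almost surely $F\to h$ uniformly [8]. Almost surely any $n+1$ of the $v_i$ are linearly independent, and then $T\le Cn/N$. ∎

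**Corollary 2.1.** *Let $A,B\subset R^n$ be disjoint closed sets and $D$ a closed ball. If $A\setminus D$ and $B\setminus D$ are separable, then so are $A$ and $B$.*

**Proof.** Take a committee for $A\setminus D$ and $B\setminus D$ with integer weights of sum $q$. Choose a continuous compactly supported $h$ on $R^n$ with $h\ge0$ on $A$, $h\le0$ on $B$, and $|h|=q+1$ on $(A\cup B)\cap D$. It extends to a continuous odd function on $S$. Add to the committee the ensemble given by Lemma 2.1 for $\varepsilon=1$. ∎

This is the committee counterpart of van Nuland's theorem on functions vanishing at infinity, and it contains Theorem 1.1.

## COMMITTEES THAT SEPARATE TWO UNBOUNDED CLOSED SETS

A *monotone sequence* in the plane is a sequence $x_k$ such that $|x_k|\to\infty$, the vectors $x_k/|x_k|$ converge to a *direction* $v$, and the coordinate of $x_k$ orthogonal to $v$ is monotone.

Fix a unit vector $u$ and orthonormal coordinates $(p,y)$, with $p$ measured along $u$. A monotone sequence with direction $\pm u$ has *level* $y_0^+$ if $y$ is nonincreasing with finite limit $y_0$. It has level $y_0^-$ if $y$ is nondecreasing with finite limit $y_0$, and level $\pm\infty$ if $y\to\pm\infty$. A sequence with constant $y$ has two levels.

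For $s=\pm1$, let $A^s$ be the set of levels of monotone sequences in $A$ with direction $su$. Define $B^s$ likewise. Given a number $c$, consider the following inequalities in one real unknown $a$, where $s,s'$ range over $\pm1$:

$$\begin{aligned}(s-s')a&>0&&\text{if }A^s\cap B^{s'}\ne\varnothing,\\ 2c+(s+s')a&>0&&\text{if }+\infty\in A^s,\ -\infty\in A^{s'},\\ 2c+(s+s')a&<0&&\text{if }+\infty\in B^s,\ -\infty\in B^{s'}.\end{aligned} \tag{3.1}$$

**Theorem 3.1.** *Disjoint closed sets $A,B\subset R^2$ are separable iff there is $c\in\{1,-1\}$ such that system (3.1) is consistent for every unit vector $u$.*

**Proof.** First, $a$ solves (3.1) iff there is a real function $g$ on the set of levels such that

$$g(+\infty)+g(-\infty)=2c,\qquad g+sa>0\text{ on }A^s,\qquad g+sa<0\text{ on }B^s\qquad(s=\pm1). \tag{3.2}$$

To see this, write $g(\pm\infty)=c\pm b$. The unknown $b$ and the values of $g$ at finite levels are then independent, and each has finitely many strict bounds. Requiring each lower bound to be less than each upper bound gives exactly (3.1).

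Suppose that a committee separates $A$ and $B$, and let $c$ be the score of its constant members. If $c=0$, multiply the weights by a large number and add the constant $1$ with weight $1$. After rescaling we may therefore assume $c=\pm1$.

Fix $u$. Let $g$ be the score of the members that do not depend on $p$, constants included. It is a step function of $y$, which we evaluate at levels by one-sided limits. Clearly $g(+\infty)+g(-\infty)=2c$. Along any monotone sequence with direction $su$, the other members eventually contribute $sa$, where $a$ depends only on $u$. If the sequence has level $\eta$, then eventually

$$F-T\le g(\eta)+sa\le F+T.$$

This gives (3.2) and proves necessity.

For sufficiency, fix $c$ as in the statement. We build a committee in three stages.

STAGE 1. Take one $u$ from each pair of opposite unit vectors, together with a solution $a,g$ of (3.2). For every level $\eta$ there is $\delta>0$ with the following property: if $A$ meets the region below, then $\eta\in A^s$, and likewise for $B$. The region is

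$$\{sp>1/\delta,\ 0\le\pm(y-y_0)<\delta\}\ \text{ for }\eta=y_0^\pm,\qquad \{1/\delta<\pm y<\delta sp\}\ \text{ for }\eta=\pm\infty.$$

Indeed, points taken from these regions as $\delta\to0$ contain a monotone sequence with direction $su$ and level $\eta$.

By compactness of the extended line, there are $y_1<\dots<y_r$ such that each of the closed intervals

$$J_0=(-\infty,y_1],\quad J_1=[y_1,y_2],\quad\dots,\quad J_r=[y_r,\infty)$$

lies in the $y$-range of one such region. Let $\eta_i$ be the level of the region for $J_i$, so that $\eta_0=-\infty$ and $\eta_r=+\infty$. Let $\delta$ be the least of the constants used, and put

$$N_u=\{\max(1,|y|)<\delta|p|\}.$$

If a point of $A\cap N_u$ has $y\in J_i$, then $\eta_i\in A^{\operatorname{sgn}p}$. The same holds for $B$.

Put $\gamma_i=g(\eta_i)$. Let $K_u$ consist of the functions $(\gamma_i-\gamma_{i-1})(y-y_i)$ with weights $|\gamma_i-\gamma_{i-1}|/2$, omitting zero weights. Denote its score and tie weight by $F_u$ and $T_u$. Since $\gamma_0+\gamma_r=2c$, the numbers $c+F_u-T_u$ and $c+F_u+T_u$ are the least and the greatest $\gamma_i$ with $y\in J_i$. Hence

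$$\begin{aligned}c+F_u-T_u+a\operatorname{sgn}p&>0\quad\text{on }A\cap N_u,\\ c+F_u+T_u+a\operatorname{sgn}p&<0\quad\text{on }B\cap N_u.\end{aligned} \tag{3.3}$$

STAGE 2. In homogeneous coordinates $(p,y,t)$, the set $N_u$ extends to the open subset $\{\max(|t|,|y|)<\delta|p|\}$ of $S$, which contains $\pm(u,0)$. Choose a finite set $U$ of our directions such that these open sets cover the equator. Let $K_0$ consist of all $K_u$, $u\in U$, and the constant $c$ with weight $1$.

We assign to each $z\in S$ a number $\kappa(z)$ and an open neighborhood $O(z)$, with $\kappa(-z)=-\kappa(z)$ and $O(-z)=-O(z)$, such that

$$F_0-T_0+\kappa(z)>0\text{ on }A\cap O(z),\qquad F_0+T_0+\kappa(z)<0\text{ on }B\cap O(z). \tag{3.4}$$

If $z$ is above the equator, a small neighborhood of $z$ misses $A$ or $B$, and the opposite neighborhood misses both. A large $\kappa(z)$ of the appropriate sign then works.

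If $\pm z$ lie on the equator, choose $u\in U$ whose open set contains them, taking $u$ parallel to $z$ if $U$ has such an element. For $u'\in U\setminus\{u\}$, no member of $K_{u'}$ vanishes at $z$. Near $\pm z$ we thus have $T_{u'}=0$ and $F_{u'}=\pm F_{u'}(z)$. By (3.3), we can take

$$\kappa(z)=a\operatorname{sgn}p(z)-\sum_{u'\ne u}F_{u'}(z),$$

where $a$ and $p$ are those attached to $u$.

STAGE 3. Choose a finite set $Z=-Z$ such that the $O(z)$, $z\in Z$, cover $S$. For $z\in Z$, the left-hand sides of (3.4) take finitely many values, so these inequalities hold with a common margin $\varepsilon>0$.

Take a continuous partition of unity $\{\chi_z\}$ subordinate to this cover. By averaging, we may assume $\chi_{-z}(x)=\chi_z(-x)$. Then $h=\sum_z\kappa(z)\chi_z$ is continuous and odd. By convexity, $F_0-T_0+h\ge\varepsilon$ on $A$ and $F_0+T_0+h\le-\varepsilon$ on $B$. Adding to $K_0$ the ensemble of Lemma 2.1 gives a separating committee. ∎

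**Theorem 3.2.** *If disjoint closed sets $A,B\subset R^2$ are inseparable, then there are inseparable subsets $A'\subset A$ and $B'\subset B$ that together consist of at most eight monotone sequences and have at most four limit directions. Neither number can be lowered.*

**Proof.** For each $c=\pm1$, Theorem 3.1 gives a vector $u_c$ for which (3.1) is inconsistent. By Helly's theorem on the line, some subsystem of at most two inequalities is inconsistent. Each inequality is produced by two monotone sequences with directions among $\pm u_c$. Form $A'$ and $B'$ from these at most eight sequences. They are closed and disjoint, and they are inseparable by Theorem 3.1.

For sharpness, let

$$\begin{aligned}A&=\{(t,0),\ (0,-t),\ (t,t^2),\ (-t,t^2):t\ge2\},\\ B&=\{(0,t),\ (-t,0),\ (t^2,t),\ (t^2,-t):t\ge2\}.\end{aligned}$$

For $u=(1,0)$, system (3.1) reads $a>0$, $c+a<0$. For $u=(0,1)$, it reads $a<0$, $c+a>0$. Directions not parallel to the axes give empty systems. The first system is consistent only for $c=-1$ and the second only for $c=1$, so $A$ and $B$ are inseparable.

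Suppose that $A'\subset A$ and $B'\subset B$ are closed and that $A'\cup B'$ meets one of the eight curves in a bounded set. Then one of the four inequalities disappears. The system that contained it becomes consistent for both values of $c$, so $A'$ and $B'$ are separable. This applies to subsets with at most three limit directions in total. It also applies to any seven monotone sequences, because each of them eventually stays on one curve. ∎

**Theorem 3.3.** *For $n\ge3$, there are disjoint closed sets $A,B\subset R^n$ over which no ensemble is correct, although any closed subsets $A'\subset A$ and $B'\subset B$ with at most countably many limit directions are separable.*

The construction uses the alternating paths ("lightning bolts") of the theory of sums of two function algebras [9].

**Proof.** It suffices to work in $R^3\subset R^n$. Fix an irrational $\alpha\in(0,1)$ and put

$$\begin{aligned}A&=\{(t,ty,y):t\ge1,\ y\in[0,1]\},\\ B&=\{(t,ty,z):t\ge1,\ y,z\in[0,1],\ z-y\in\{\alpha,\alpha-1\}\}.\end{aligned}$$

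At $(t,ty,z)$, an affine function equals $t(d_1+d_2y)+d_3z+d_0$. So for any ensemble, any $y$ outside a finite set, and all large $t$, the score equals $P(y)+Q(z)$. Here $Q$ is the score of the members with $d_1=d_2=0$.

Choose an orbit $y_j=y_0+j\alpha\bmod1$ that avoids the finite set. Correctness would give

$$P(y_j)+Q(y_j)>0>P(y_j)+Q(y_{j+1})\qquad\text{for all }j.$$

Then $Q(y_j)$ would decrease strictly forever, although $Q$ takes finitely many values.

Now let $A',B'$ be as in the statement. The numbers $y$ for which $(1,y,0)$ points along a limit direction of $A'\cup B'$ form a closed countable set. Choose a nondegenerate closed interval $I\subset(0,1)$ that misses this set. The points of $A'\cup B'$ with $x_2/x_1\in I$ form a bounded set, and by Corollary 2.1 we may disregard them.

Take a $1$-periodic trigonometric polynomial $k$ with mean zero and $k\ge2$ on $[0,1]\setminus I$. Since $\alpha$ is irrational, some trigonometric polynomial $\rho$ satisfies $\rho(y+\alpha)-\rho(y)=k(y)$. The function

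$$1+\rho(x_2/x_1)-\rho(x_3)$$

equals $1$ on $A'$ and is at most $-1$ on the remaining part of $B'$. Replace $\rho$ by a staircase $\beta_0+\sum_i\beta_i\operatorname{sgn}(y-t_i)$ that is within $1/8$ of it on $[0,1]$, with distinct $t_i$ and $|\beta_i|<1/8$ for $i\ge1$. For $x_1\ge1$ we have $\operatorname{sgn}(x_2/x_1-t_i)=\operatorname{sgn}(x_2-t_ix_1)$. We therefore get a score whose error and tie weight on $A'\cup B'$ are each at most $1/4$, and (1.2) follows. ∎

## DEFINITION OF FLAGS AND ADDITIVE FUNCTIONS

In higher dimensions, a direction and a level are replaced by a list of directions. This lexicographic description of sign patterns is standard in the theory of ordered vector spaces (see [10]).

**Definition 4.1.** A *flag* is an orthonormal tuple $\xi=(u_1,\dots,u_k)$ in $R^{n+1}$, where $0\le k\le n+1$. It is *complete* if $k=n+1$. Put $L_j=\operatorname{span}(u_1,\dots,u_j)$ and $L_0=\{0\}$. For a linear form $l$, let $\operatorname{sgn}l(\xi)$ be the sign of the first nonzero $l(u_j)$, or $0$ if there is none. Let $X$ be the space of flags with the weakest topology in which all functions $\operatorname{sgn}l$ are continuous.

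Points of $R^n$ are flags of length one. Let $e$ be the last basis vector, and let $X_+,X_0,X_-$ be the clopen sets on which the form $(\cdot,e)$ has sign $1,0,-1$.

For a subspace $M$, let $\pi_M\xi$ be the normalized projection to $M^\perp$ of the first $u_j\notin M$, or $0$ if there is none. If $l$ vanishes on $M$, then

$$l(\pi_M\xi)\ne0\quad\Longrightarrow\quad\operatorname{sgn}l(\xi)=\operatorname{sgn}l(\pi_M\xi). \tag{4.1}$$

**Lemma 4.1.** *The maps $\pi_M$ are continuous. The space $X$ is compact, Hausdorff, and first countable. The closure of $R^n$ in $X$ is $X_+$.*

**Proof.** The set $\{\pi_M=0\}$ is clopen. Let $\pi_M\xi=v\ne0$, and let $O$ be a neighborhood of $v$ in the sphere of $M^\perp$. Choose finitely many forms that vanish on $M$, are positive at $v$, and are simultaneously nonnegative on that sphere only within $O$. By (4.1), every flag at which they are all positive is mapped into $O$. Thus $\pi_M$ is continuous. Since $u_{j+1}=\pi_{L_j}\xi$, these maps separate flags, so $X$ is Hausdorff.

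For compactness we use induction on the dimension of the ambient space. Along an ultrafilter of nonempty flags, the first vectors converge to some $u$. Project the flags to $u^\perp$ and orthonormalize them, discarding dependent vectors. This preserves the signs of forms vanishing at $u$. By induction the new flags converge to a flag $\eta$ in $u^\perp$, and then the original ones converge to $(u,\eta)$.

Given $\xi$, choose for each $j$ a countable dense set of forms vanishing on $L_j$. A form that vanishes on $L_{j-1}$ and is positive at $u_j$ is a positive combination of finitely many chosen forms with the same two properties. A form vanishing on $L_k$ is a linear combination of chosen forms vanishing on $L_k$. So the chosen forms generate a countable base at $\xi$.

Finally, for $\xi\in X_+$ and small $t>0$, the vector $u_1+tu_2+\dots+t^{k-1}u_k$ represents a point of $R^n$. This point tends to $\xi$ as $t\to0$. ∎

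**Definition 4.2.** A function $f$ on $X$ is *additive* if

$$f(\xi)=\sum_{j=1}^k\varphi(L_{j-1},u_j) \tag{4.2}$$

for some $\varphi$ with $\varphi(L,-u)=-\varphi(L,u)$. It is *measurable* if it is a Borel function of countably many of the functions $\operatorname{sgn}l$.

Continuous functions are measurable, by the Stone–Weierstrass theorem. Every score is continuous and additive, with

$$\varphi(L,u)=\sum_{i:\,L\subset\ker l_i}w_i\operatorname{sgn}l_i(u).$$

The Cramér–Wold theorem [11] says that a finite measure on $R^n$ is determined by its values on half-spaces. This fails on $X$, and the following result takes its place.

**Theorem 4.1.** *Let $\mu$ be a finite signed Radon measure on $X$ with $\int\operatorname{sgn}l\,d\mu=0$ for all $l$. Then $\int f\,d\mu=0$ for every bounded measurable additive function $f$.*

**Proof.** We start with a fact about a finite positive measure $\lambda$ on $S$. *There is a countable family $\mathcal N$ of subspaces such that every subspace $H$ is covered, up to a $\lambda$-null set, by members of $\mathcal N$ contained in $H$.*

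Construct $\mathcal N$ by increasing dimension. Let $V_{d-1}$ be the union of its members of dimension less than $d$, and include a $d$-dimensional subspace $N$ if $\lambda(N\setminus V_{d-1})>0$. By induction, two such sets $N\setminus V_{d-1}$ intersect in a null set, so there are countably many of them. If a $d$-dimensional $H$ is not included, then almost all of it lies in the countably many subspaces $H\cap N$ with $N\in\mathcal N$ and $\dim N<d$. The induction hypothesis applies to these, which proves the fact.

STAGE 1. For a subspace $M$, let $\mathcal N(M)$ be such a family for the image of $|\mu|$ under $\pi_M$, restricted to $S$. Let $\Lambda$ be a countable set of forms on whose signs $f$ depends in a Borel way. By iterating the operations below, we obtain a countable family $\mathcal M$ of subspaces that

- contains $\{0\}$, $R^{n+1}$, and $\ker l$ for all $l\in\Lambda$;
- is closed under intersections;
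- contains $M+N$ whenever $M\in\mathcal M$ and $N\in\mathcal N(M)$.

Write $[M,v]$ for the smallest member of $\mathcal M$ containing $M$ and $v$. The *chain* of a flag $\xi$ is defined by

$$M_0=\{0\},\qquad v_{j+1}=\pi_{M_j}\xi,\qquad M_{j+1}=[M_j,v_{j+1}],$$

and it ends at the first $M_r$ with $\pi_{M_r}\xi=0$. The set $E_M$ of flags for which $M$ is one of $M_0,\dots,M_{r-1}$ is Borel, because $\mathcal M$ is countable and the maps $\pi_M$ are continuous. Let $\mu_M$ be the image of $\mu|_{E_M}$ under $\pi_M$. It is a measure on the sphere of $M^\perp$. Since $r\le n+1$, we have $\sum_M\|\mu_M\|<\infty$.

Fix a form $l$. By the choice of $\mathcal M$, the following holds for $|\mu|$-almost every $\xi$: if $l$ vanishes on $M_j$ and at $v_{j+1}$, then it vanishes on $M_{j+1}$. For $l\in\Lambda$ this holds for every $\xi$. For such $\xi$, applying (4.1) to the last $M_j$ contained in $\ker l$ gives

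$$\operatorname{sgn}l(\xi)=\sum_{j<r:\ M_j\subset\ker l}\operatorname{sgn}l(v_{j+1}). \tag{4.3}$$

If that last subspace is $M_r$, both sides are zero. Integrating, we get

$$\sum_{M\in\mathcal M,\ M\subset\ker l}\int\operatorname{sgn}l\,d\mu_M=0. \tag{4.4}$$

STAGE 2. We show by induction on $\dim M$ that $\mu_M$ is even. For Lebesgue-almost every form $l$ vanishing on $M$, the members of $\mathcal M$ in $\ker l$ are exactly those contained in $M$. Those other than $M$ contribute zero to (4.4), by the induction hypothesis. Hence $\int\operatorname{sgn}l\,d\mu_M=0$ for almost every such $l$. By (2.1) and Fubini's theorem, $\mu_M$ annihilates all odd polynomials, so it is even.

STAGE 3. Fix an orthonormal basis $\beta_M$ of each $M\in\mathcal M$. For a unit vector $v\perp M$, complete $(\beta_M,v)$ to an orthonormal basis $(\beta_M,v,\eta)$ of $[M,v]$, and put

$$\psi_M(v)=f(\beta_M,v,\eta)-f(\beta_M).$$

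For $l\in\Lambda$, the sign of $l$ at this flag is $\operatorname{sgn}l(v)$ if $l$ vanishes on $M$, and $\operatorname{sgn}l(\beta_M)$ otherwise. So $\psi_M$ does not depend on $\eta$ and is a Borel function, bounded by $2\sup|f|$. By (4.2), $\psi_M(v)$ is the sum of the terms belonging to the block $(v,\eta)$. Replacing this block by $(-v,-\eta)$ shows that $\psi_M$ is odd.

Given $\xi$, concatenate such blocks along its chain to get a flag $\xi^*=(v_1,\eta_1,\dots,v_r,\eta_r)$. It has the same chain and the same vectors $v_j$ as $\xi$. By (4.3), the two flags give the same signs to all $l\in\Lambda$. Therefore

$$f(\xi)=f(\xi^*)=\sum_{j<r}\psi_{M_j}(v_{j+1}).$$

It follows that $\int f\,d\mu=\sum_M\int\psi_M\,d\mu_M=0$. ∎

## NECESSARY AND SUFFICIENT CONDITIONS IN $R^n$

Write $\bar A$ for the closure of $A\subset R^n$ in $X$. The first result says that a bounded measurable solution of the separation inequalities, even one without a margin, can be replaced by a finite ensemble.

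**Theorem 5.1.** *A correct ensemble over arbitrary sets $A,B\subset R^n$ exists iff some bounded measurable additive function is positive on $\bar A$ and negative on $\bar B$.*

**Proof.** The score of a correct ensemble is such a function, since it is continuous and takes finitely many values.

Suppose that no ensemble is correct. Then the linear space of pairs $(F|_{\bar A},-F|_{\bar B})$ misses the open cone of strictly positive pairs in $C(\bar A)\times C(\bar B)$. The Hahn–Banach and Riesz theorems give nonnegative Radon measures $\alpha$ on $\bar A$ and $\beta$ on $\bar B$, not both zero, such that $\alpha-\beta$ annihilates all scores. A function $f$ as in the statement would have $\int f\,d(\alpha-\beta)>0$, contrary to Theorem 4.1. ∎

**Remark.** If an ensemble is correct over the $\delta$-neighborhoods of $A$ and $B$, then $A$ and $B$ are separable. Drop any identically zero members, and take $N$ distinct translates of the ensemble by less than $\delta$ along a line parallel to none of its hyperplanes. On $A\cup B$, the score of their union has the right sign and grows linearly in $N$, while the tie weight stays bounded.

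Call four sequences $x_k,x_k',y_k,y_k'$ in $R^n$ *balanced* if, for each affine function $l$, the equality

$$\operatorname{sgn}l(x_k)+\operatorname{sgn}l(x_k')=\operatorname{sgn}l(y_k)+\operatorname{sgn}l(y_k')$$

holds for all $k$ beyond a bound that may depend on $l$.

**Theorem 5.2.** *A function $f:R^n\to R$ is a uniform limit of scores iff*

$$f(x_k)+f(x_k')-f(y_k)-f(y_k')\to0 \tag{5.1}$$

*for all balanced sequences.*

**Proof.** Scores satisfy (5.1), and the condition passes to uniform limits. Conversely, assume (5.1).

Taking $x_k'=y_k'$ shows that $f(x_k)-f(y_k)\to0$ whenever $x_k$ and $y_k$ tend to the same flag $\xi$. Applying this to subsequences, we see that $f(x_k)$ has a finite limit depending only on $\xi$. We call it $f(\xi)$. By first countability, for each $\varepsilon>0$ the flag $\xi$ has an open neighborhood in which $|f-f(\xi)|\le\varepsilon$ at all points of $R^n$. The same bound then holds at all flags of $X_+$ in that neighborhood. So $f$ is continuous on $X_+$.

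Extend $f$ to $X_-$ by $f(-\xi)=-f(\xi)$, where $-\xi=(-u_1,\dots,-u_k)$. For flags in $X_+\cup X_-$, we claim that

$$f(\xi)+f(\xi')=f(\zeta)+f(\zeta') \tag{5.2}$$

whenever the same equality holds for all functions $\operatorname{sgn}l$. Indeed, replace each flag in $X_-$ by its negative and move it to the other side. The form $(\cdot,e)$ shows that two terms remain on each side. Sequences tending to the resulting four flags are balanced, so (5.2) follows from (5.1).

All complete flags lie in $X_+\cup X_-$. For a complete flag $\xi$, let $\xi^{(j)}$ be obtained by reversing $u_j$. The difference $\operatorname{sgn}l(\xi)-\operatorname{sgn}l(\xi^{(j)})$ equals $2\operatorname{sgn}l(u_j)$ if $l$ vanishes on $L_{j-1}$, and zero otherwise. By (5.2), the number

$$\varphi(L_{j-1},u_j)=\tfrac12\big(f(\xi)-f(\xi^{(j)})\big)$$

therefore depends only on $L_{j-1}$ and $u_j$. It is odd in $u_j$. Reversing the vectors one at a time turns $\xi$ into $-\xi$ and changes none of the $L_j$. This proves (4.2) for complete flags.

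For any other $\xi\in X_+\cup X_-$, choose a completion $(\xi,\eta)$. By (5.2), $2f(\xi)=f(\xi,\eta)+f(\xi,-\eta)$, which gives (4.2) again.

On $X_0$, define $f$ by (4.2). There $2f(\xi)=f(\xi,e)+f(\xi,-e)$, and the maps $\xi\mapsto(\xi,\pm e)$ are continuous. Thus $f$ is continuous and additive on all of $X$.

We conclude by duality, as in Cybenko's argument [12]. By Theorem 4.1, every Radon measure that annihilates the scores annihilates $f$. By the Hahn–Banach theorem, $f$ lies in their uniform closure. ∎

**Example.** For $n\ge2$, linear relations among three limits do not suffice. Consider $f(x)=\tanh x_1\tanh x_2$, which extends continuously to $X_+$. Suppose that a nontrivial linear relation among at most three distinct flags of $X_+$ holds for all functions $\operatorname{sgn}l$. Its coefficients sum to zero, so the sign vector of one flag is a strict convex combination of two others. A form with nonzero sign at that flag then has the same sign at the other two. Hence each coordinate has the same limit in $[-\infty,\infty]$ at all three flags, and $f$ satisfies the relation.

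However, the sequences $x_k=(k^2,k^2+k,0,\dots,0)$, $x_k'=-x_k$, $y_k=(k^2,-k^2-k,0,\dots,0)$, and $y_k'=-y_k$ are balanced. For them the left-hand side of (5.1) tends to $4$.

**Corollary 5.1.** *Let $\sigma$ be a continuous function on $R$ with distinct finite limits at $\pm\infty$. A function $f$ on $R^n$ is a uniform limit of networks $\sum_i c_i\sigma(l_i(x))$ iff it is uniformly continuous and satisfies (5.1) for all balanced sequences.*

**Proof.** The function $\sigma$ is uniformly continuous and is a uniform limit of scores on the line. This gives necessity.

For sufficiency, use Theorem 5.2 to find a score $F$ with $|f-F|<\varepsilon$. Average both functions over translations in a ball so small that $f$ changes by less than $\varepsilon$. The average of $F$ is a constant plus a finite sum of functions $\tau_i(l_i(x))$, where each $\tau_i$ is continuous with finite limits at $\pm\infty$.

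Constants are networks, so it remains to approximate each $\tau_i$ uniformly on $R$. First approximate it by a staircase with small steps. Then replace each step by a steep copy of $\sigma$, normalized to have limits $0$ and $1$. Since $\sigma$ is bounded and the transitions occur in disjoint short intervals, the error is uniformly small. ∎

## CONCLUSIONS

Separability of two disjoint closed sets in the plane is determined by one sign and, for each direction, a finite system of inequalities in one unknown. This gives a Kirchberger-type theorem with the sharp numbers of eight monotone sequences and four directions. No such theorem holds for $n\ge3$. Uniform approximation by scores or by one-hidden-layer sigmoidal networks, in contrast, is governed by four sequences in every dimension.

The separation criterion obtained for general $n$ is an infinite system of inequalities, and it concerns correct ensembles. An exact criterion for $n\ge3$ under the stricter tie convention (1.2) is not obtained here.
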